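\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\REV}{\mathit{REV}}
\newcommand{\one}{\mathbf 1}

\title{\bf How Far Apart Must Prices Be? The Exact Cost of Nearly Uniform Pricing in Auction-to-Posted-Price Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A seller who learns demand from an auction and then posts a price must sometimes charge different amounts for the same dataset. The Maximum Auction-to-Posted Price (MAPP) mechanism limits the number of prices to two, but does not limit the distance between them. We determine the cost of requiring all prices paid to lie within $\Delta$ of one another. With $n$ bidders and values in $[1,H]$, the minimax regret of truthful mechanisms is $(1+o(1))\,\kappa_H/\sqrt{n\Delta}$ as $\Delta\to0$ and $n\Delta\to\infty$, where $\kappa_H=\max_{1\le a\le H}(H-a)\sqrt{a/(4\pi)}$. An explicit mechanism attains this constant, and its guarantee holds on every bid vector. Two prices suffice when $\Delta=o(1/\log n)$. The lower bound holds for a known one-parameter family of densities, so no amount of historical data removes it. When revenue has a single smooth, curved peak, the minimax regret is instead of order $n^{-2/3}+(n\Delta)^{-2}$, and a gap of order $n^{-2/3}$ is necessary and sufficient for the unconstrained rate.
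\end{abstract}

\section{Introduction}

Copies of a dataset are identical and cost nothing to produce, so a buyer who pays more than another has reason to object. Yet a seller who learns her price from bids cannot simply charge everyone the learned price, because bidders would then shade their bids. \citet{Gao} address this tension with the MAPP mechanism. Bidders are split into two groups, each group is priced from the bids of the other, and the larger price is posted for later buyers, including bidders who lost. They regard the resulting discrimination as minimal, since only two prices occur. However, if the two groups favor different peaks of the revenue curve, the prices are as far apart as the peaks. This raises a question: how large must the \emph{difference} between prices be for the seller to learn demand?

We answer it by finding the regret of the best truthful mechanism whose prices never differ by more than $\Delta$. The obstacle comes from the second phase of MAPP. A bidder can lose on purpose and buy at the posted price, so she must be offered the lowest posted price that she could bring about. Under a cap on the gap, one bid can therefore raise the posted price by at most $\Delta$. As demand shifts from a low peak to a high one, the price cannot jump. It has to pass through the unprofitable prices in between, and the seller can only randomize where the passage occurs.

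Our main result is that the minimax regret is asymptotic to $\kappa_H/\sqrt{n\Delta}$, where
\begin{equation}\label{eq:kappa}
\kappa(a)=\frac{(H-a)\sqrt a}{2\sqrt\pi},\qquad
\kappa_H=\max_{1\le a\le H}\kappa(a)=
\begin{cases}(H-1)/(2\sqrt\pi),&H\le3,\\ (H/3)^{3/2}/\sqrt\pi,&H\ge3.\end{cases}
\end{equation}
The gap can thus be almost as small as $1/n$ while regret still vanishes. On the other hand, no vanishing gap is compatible with the unconstrained rate $n^{-1/2}$. The upper bound comes from a max--min price formula with a random tilt, whose law is given by the Gaussian Mills ratio. The lower bound is expressed through the area of the valley between two revenue peaks. It does not rely on statistical indistinguishability, and it persists when the seller has unlimited data from earlier sales. For smooth single-peaked markets we find the different tradeoff $n^{-2/3}+(n\Delta)^{-2}$.

The closest earlier work is by \citet{GH}. They show that no truthful digital-goods auction is both envy-free and constant-competitive, and they construct auctions in which envy has small \emph{probability}. We bound its \emph{size}, on every outcome. To our knowledge, neither the rate nor the constant of this tradeoff was known.

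Section~\ref{sec:back} sets up the model, Section~\ref{sec:mech} gives the mechanism, and Section~\ref{sec:regret} states the regret bounds. Section~\ref{sec:related} discusses related work and Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

\section{Background}\label{sec:back}

\subsection{Model Setup}

A dataset in unlimited supply is offered first to $n\ge2$ bidders and then to later buyers. We use the single-round model of \citet{Gao}.

\begin{assumption}\label{as:f}
Valuations are i.i.d.\ from a positive Lipschitz density $f$ on $[1,H]$, where $H>1$ is known.
\end{assumption}

A mechanism draws a random seed and receives bids $b\in[1,H]^n$. It offers bidder $i$ a price $p_i(b_{-i})\in[1,H]$, which she pays if $b_i\ge p_i$. It then posts a price $\bar p(b)\in[1,H]$, which is also open to losing bidders. All prices may depend on the seed. Unless stated otherwise, $C$ denotes a constant that depends only on $H$ and may change from line to line.

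\subsection{Incentive Measures}

\noindent\textbf{Individual rationality (IR).} A truthful bidder does at least as well in the auction as at the posted price: $(v_i-p_i)^+\ge(v_i-\bar p)^+$.

\noindent\textbf{Incentive compatibility (IC).} Truthful bidding is optimal whatever the others bid, taking into account that a loser may buy at $\bar p$.

\noindent\textbf{Price gap.} The gap is at most $\Delta$ if $\bar p-p_i\le\Delta$ for every bidder $i$ who buys in the auction.

A mechanism is \emph{$\Delta$-uniform} if it has these three properties for every seed and every bid vector. The definition constrains only prices that are paid. Our mechanisms also keep rejected offers within the gap.

\begin{proposition}\label{prop:slow}
A mechanism is IR and IC if and only if $p_i(b_{-i})\le\bar p(b)$ for all $i$ and $b$. If it is $\Delta$-uniform, then
\begin{equation}\label{eq:slow}
b_i'\ge\bar p(b)\quad\Longrightarrow\quad\bar p(b_i',b_{-i})\le\bar p(b)+\Delta .
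\end{equation}
\end{proposition}

\subsection{Regret Measure}

Let $S(p)=\Pr(v\ge p)$, $\REV(p)=pS(p)$, $\OPT=\max_p\REV(p)$ and $r(p)=\OPT-\REV(p)$. The \emph{posted-price regret} is $\E\,r(\bar p)$. The \emph{auction regret} is $n^{-1}\sum_i\E\,r(p_i)$, which is $\OPT$ minus the expected auction revenue per bidder. Every bound below, upper or lower, holds for each of the two regrets separately.

\section{Mechanism Design under a Cap on the Gap}\label{sec:mech}

\subsection{Capped MAPP Mechanism}

Fix $1/n\le\Delta\le1$ and put
\[
\varepsilon=(n\Delta)^{-1/4},\qquad L=\frac{n\Delta}{1+H\varepsilon},\qquad J=\lceil\log_2n\rceil .
\]
Let $\Gamma$ be the grid of prices $p=1+(H-1)\sum_{j=1}^Jd_j(p)2^{-j}$ with digits $d_j(p)\in\{0,1\}$. Write $S_b(p)=n^{-1}\#\{i:b_i\ge p\}$, $R_b(p)=pS_b(p)$ and $a(b)=\max_\Gamma R_b\in[1,H]$. Note that $a(b)$ is within $H/n$ of $\max_{[1,H]}R_b$.

\emph{The seed.} With $\Phi$ the standard normal distribution function, define
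\[
\Psi(z)=e^{z^2/2}\{1-\Phi(z)\}=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-zs-s^2/2}\,ds,\qquad\psi(z)=-\Psi'(|z|).
\]
Then $\psi$ is a symmetric, $\frac12$-Lipschitz probability density with upper tail $\Psi$, and
\begin{equation}\label{eq:mills}
|z|\Psi(|z|)+\psi(z)=1/\sqrt{2\pi}\qquad\text{for all }z.
\end{equation}
Draw $Z$ from $\psi$ conditioned on $|Z|\le1/\varepsilon$. Independently, draw $\xi_j$ uniformly from $[0,A_j]$ for $j=1,\dots,J$, with $A_j$ specified below. Put $\xi(p)=\sum_j\xi_jd_j(p)$ and $A=\sum_jA_j$.

\emph{The target price.} Let $\sigma=\sqrt{a(b)/(2n\Delta)}$ and $U=\sigma Z$. Define
\begin{equation}\label{eq:P}
W(p)=R_b(p)+\xi(p)+Up,\qquad
P(b)=\max_{q\in\Gamma}\ \min_{p\in\Gamma,\;p\le q}\Big\{p+L\,\frac{W(q)-W(p)}q\Big\}.
\end{equation}
The tilt $Up$ acts like $nU$ fictitious bidders of value $H$, where $U$ may be negative. Formula \eqref{eq:P} lets the price move from $p$ toward a higher candidate $q$ by about $\Delta$ for each bid by which $q$ leads $p$. The small term $\xi$ breaks near-ties.

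\emph{Phase I: Auction.} The \emph{basic version} takes $A_j=(2^{-j}/n)^{1/2}$ and offers
\[
p_i=\min_{v\in\Gamma}P(v,b_{-i}).
\]
The \emph{two-price version} takes $A_j=\{(2^{-j}+\Delta)/n\}^{1/2}$. Call $b$ \emph{stable} if changing at most two bids never changes $P$. Let $\hat P(b)=P(b)$ if $b$ is stable. Otherwise let $\hat P(b)$ be $P(b)$ rounded down to $1+\Delta\mathbb Z$. This version offers $p_i=\min_{v\in\Gamma}\hat P(v,b_{-i})$.

\emph{Phase II: Posted price.} As in MAPP, both versions post $\bar p=\max_ip_i$.

Bids matter only through their values rounded down to $\Gamma$, and $|\Gamma|<2n$. Hence all prices can be computed with polynomially many operations.

\subsection{Incentive Guarantees}

\begin{proposition}\label{prop:ic}
Both versions are $\Delta$-uniform, and all offered prices lie within $\Delta$ of one another. The two-price version offers at most two distinct prices.
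\end{proposition}

The reason is that one bid changes each term of \eqref{eq:P} by at most $\Delta$. The division by $q$ lets this allowance be used in full at every price level, which is needed for the optimal constant.

\section{Regret Analysis}\label{sec:regret}

\subsection{Instantaneous Regret}

The upper bound needs no assumption on the bids.

\begin{theorem}[Upper bound]\label{thm:up}
Let $1/n\le\Delta\le1$. Put $e=(n\Delta)^{-3/4}+n^{-1/2}$ for the basic version, and add $\sqrt{\Delta/n}\,\log n$ to $e$ for the two-price version. For every bid vector $b$, the expected auction revenue per bidder and $\E R_b(\bar p)$ are both at least
\[
a(b)-\frac{\kappa(a(b))}{\sqrt{n\Delta}}-Ce .
\]
For i.i.d.\ values from any distribution on $[1,H]$, the regret is at most $\kappa(\OPT)/\sqrt{n\Delta}+Ce$.
\end{theorem}

The proof charges the loss to each price level that $P$ may cross. The tilt may put $P$ on the wrong side of that level, or $P$ may land in a valley there. These two costs are the two terms of \eqref{eq:mills}, so their sum does not depend on the bids. The next theorem shows that the loss cannot be avoided.

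\begin{theorem}[Lower bound]\label{thm:low}
Let $f$ satisfy Assumption~\ref{as:f} and have exactly two optimal prices $\alpha<\beta$. Let $I=\int_\alpha^\beta r(p)\,dp$ be the area of the valley between them. There is a Lipschitz function $k$ with $\int k=0$ for which the following holds as $\Delta\to0$ and $n\Delta\to\infty$. Suppose the density is $f_\theta=f+\theta k$, where $\theta$ is drawn from $N\big(0,I/(\beta n\Delta)\big)$ conditioned on $|\theta|\le(n\Delta)^{-1/4}$. Then every $\Delta$-uniform mechanism has expected regret at least
\[
(1-o(1))\sqrt{\frac{\beta I}{2\pi n\Delta}},
\]
uniformly over mechanisms, including those designed for this family and this prior.
\end{theorem}

For each $a\in(1,H)$ there are densities with $\OPT=a$ for which $\sqrt{\beta I/(2\pi)}$ is arbitrarily close to $\kappa(a)$. The two theorems therefore match at every revenue level.

\begin{theorem}[Minimax regret]\label{thm:main}
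As $\Delta\to0$ and $n\Delta\to\infty$,
\[
\inf_{\Delta\text{-uniform mechanisms}}\ \sup_{f}\ \mathrm{regret}=(1+o(1))\frac{\kappa_H}{\sqrt{n\Delta}},
\]
where $f$ ranges over Assumption~\ref{as:f} and $\kappa_H$ is given by \eqref{eq:kappa}. The basic version attains this value. So does the two-price version if $\Delta\log n\to0$.
\end{theorem}

In particular, markets with many peaks are asymptotically no harder than markets with two. On the support $[1,10]$ used in the experiments of \citet{Gao}, $\kappa_H\approx3.43$.

\subsection{Single-Peaked Markets}

\citet{Gao} state a regret bound of order $n^{-2/3}\log n$ for MAPP with kernel density estimates. To hold uniformly, such a rate needs a condition on the shape of revenue: for general bounded values the best rate is $n^{-1/2}$, even without a cap \citep{HMR}. Let $\mathcal S(c,\ell)$ consist of the densities in Assumption~\ref{as:f} that are $\ell$-Lipschitz and satisfy $r(p)\ge c(p-p^*)^2$ on $[1,H]$ for an optimal price $p^*\in(1,H)$.

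\begin{theorem}[Smooth single peak]\label{thm:smooth}
Fix $c$ small enough and $\ell$ large enough in terms of $H$. For large $n$ and $1/n\le\Delta\le1$, the minimax regret of $\Delta$-uniform mechanisms over $\mathcal S(c,\ell)$ is of order
\[
n^{-2/3}+(n\Delta)^{-2},
\]
with constants depending only on $c,\ell,H$. The upper bound holds for all $c,\ell>0$ and is attained by a deterministic two-price mechanism.
\end{theorem}

Thus two prices at distance $n^{-2/3}$ achieve the optimal rate, and no gap of smaller order does. Regret cannot decrease when the cap is tightened. Theorems~\ref{thm:main} and~\ref{thm:smooth} therefore show that, under Assumption~\ref{as:f}, uniformly vanishing regret is possible if and only if $n\Delta\to\infty$.

\subsection{Average Regret}

Online MAPP improves its prices by pooling bids from related datasets. Pooling does not reduce the worst-case cost of the cap.

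\begin{corollary}\label{cor:online}
Suppose $T$ datasets are sold in sequence, each to $n$ new bidders, and their densities are drawn independently from a prior on the class in Assumption~\ref{as:f}. Each sale must be $\Delta$-uniform. The seller may know the prior and everything about earlier sales. As $\Delta\to0$ and $n\Delta\to\infty$, the optimal expected average regret under the worst prior is $(1+o(1))\kappa_H/\sqrt{n\Delta}$, uniformly in $T$.
\end{corollary}

\section{Related Work}\label{sec:related}

\noindent\textbf{Mechanism Design.}
Bid-independent pricing under unknown demand was developed by \citet{Segal} and \citet{Goldberg}. Using shared randomness to make bidders' prices agree is the consensus idea of \citet{GHc,GH}, and our two-price version builds on it. Prior-free clock auctions can be asymptotically optimal for regular distributions while charging all winners one price \citep{LM}. There, a bidder who exits cannot buy later. It is this option in MAPP that leads to \eqref{eq:slow}.

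\medskip\noindent\textbf{Limits on Price Discrimination.}
\citet{JinLi} restrict the number of prices when distributions are known. \citet{CEL} cap price differences between observable customer groups, and \citet{Chen} learn demand under such a cap. In these models the seller wants to discriminate because buyers differ. Our buyers are identical ex ante, and price differences arise only from the need to elicit values.

\medskip\noindent\textbf{Stable Learning.}
\citet{LSZ} and \citet{Deng} study how far one bidder can move the empirically optimal price, and obtain approximate truthfulness. \citet{MT} obtain it from differential privacy. We require exact truthfulness and a bound on every realization. Formula \eqref{eq:P} is in the spirit of the Lipschitz extension of \citet{McShane}; \citet{CD} give a general method for reducing sensitivity. Random tilts go back to \citet{Hannan}. The digit perturbation uses the isolation argument of \citet{MVV}, and the peeling step in Theorem~\ref{thm:smooth} follows \citet{KP}.

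\section{Conclusion}\label{sec:concl}

In an auction followed by a posted price, a cap of $\Delta$ on price differences limits how quickly the price can respond to bids. We have found the resulting minimax regret with its leading constant, and the tight rate for smooth single-peaked markets. Three questions remain. We do not know the constant when $\Delta$ is fixed. We do not know whether two prices attain the constant when $\Delta$ vanishes no faster than $1/\log n$. Finally, our lower bounds require truthfulness and the cap for every seed, and the tradeoff may change if they are required only in expectation.

\appendix

\section{Proofs of the Incentive Guarantees}

\begin{proof}[Proof of Proposition~\ref{prop:slow}]
Suppose $p_i\le\bar p$ always. Then no report gives bidder $i$ the dataset for less than $p_i(b_{-i})$, and truthful bidding gives her $(v_i-p_i)^+$. Hence IR and IC hold. Conversely, suppose $\bar p(b)<p_i(b_{-i})$. If $b_i\ge p_i$, then IR fails at values $b$. If $b_i<p_i$, a bidder of value $H$ gains by bidding $b_i$ and waiting.

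For \eqref{eq:slow}, note that $b_i'\ge\bar p(b)\ge p_i$. So bidder $i$ buys when she bids $b_i'$, and $\bar p(b_i',b_{-i})\le p_i+\Delta\le\bar p(b)+\Delta$.
\end{proof}

We record a basic bound on $P$. For any maximizer $g$ of $W$ on $\Gamma$, there is $p\in\Gamma$ with
\begin{equation}\label{eq:sand}
p\le P\le g\qquad\text{and}\qquad W(g)-W(p)\le H(g-p)/L .
\end{equation}
Indeed, the inner minimum in \eqref{eq:P} is at most $g$: take $p=q$ if $q\le g$, and $p=g$ otherwise. Taking $q=g$ gives some $p\le g$ with $p+L\{W(g)-W(p)\}/g\le P\le g$, which implies \eqref{eq:sand}. In particular, $P\in[1,H]$.

\begin{proof}[Proof of Proposition~\ref{prop:ic}]
For $p\le q$, a bid $v$ contributes $n^{-1}\big(\one\{v\ge q\}-\frac pq\one\{v\ge p\}\big)$ to $\{R_b(q)-R_b(p)\}/q$. This contribution lies in an interval of length $1/n$. Changing one bid changes $a(b)\ge1$ by at most $H/n$, and so changes $U$ by at most $H\varepsilon/n$. Therefore each term of \eqref{eq:P}, and $P$ itself, changes by at most $L(1+H\varepsilon)/n=\Delta$.

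In the basic version it follows that $P(b)-\Delta\le p_i\le P(b)$. For the two-price version, write $\lfloor\cdot\rfloor_\Delta$ for rounding down to $1+\Delta\mathbb Z$. If some vector within Hamming distance one of $b$ is stable, then $P$ is constant within distance one of $b$. In that case every $p_i$ equals $P(b)$ or $\lfloor P(b)\rfloor_\Delta$. Otherwise $\hat P=\lfloor P\rfloor_\Delta$ within distance one of $b$, and every $p_i$ equals $\lfloor P(b)\rfloor_\Delta$ or $\lfloor P(b)\rfloor_\Delta-\Delta$. In both versions $p_i$ depends only on $b_{-i}$ and $p_i\le\bar p$, so Proposition~\ref{prop:slow} applies.
\end{proof}

\section{Proof of Theorem~\ref{thm:up}}

We first bound the loss at the target price, and then the distance from the target to the actual prices.

\begin{lemma}\label{lem:main}
For every $b$ and every realization of $\xi$, with $a=a(b)$,
\[
a-\E_ZR_b(P)\le\kappa(a)/\sqrt{n\Delta}+C(\varepsilon^3+A).
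\]
\end{lemma}

\begin{proof}
We use $\varepsilon^2/\sqrt2\le\sigma\le C\varepsilon^2$, $|U|\le\sqrt H\varepsilon$ and $1/L\le C\varepsilon^4$. By \eqref{eq:mills}, the truncation of $Z$ removes mass $2\Psi(1/\varepsilon)\le0.8\varepsilon$. Hence the density of $Z$ is at most $(1+4\varepsilon)\psi$.

Let $h=\max\Gamma$ and $V=R_b+\xi$ on $\Gamma$. Let $\bar V$ be the least concave majorant of $V$ on $[1,h]$. Put
\[
B=H^2/L,\qquad Q=\{y\in\Gamma:\bar V(y)-V(y)\le2B\}.
\]
The set $Q$ contains all vertices of $\bar V$. Since $\bar V(y)+Uy\le\max W$, it also contains every $y\in\Gamma$ with $W(y)\ge\max W-2B$, whatever the value of $U$.

\medskip\noindent\emph{Step 1: a formula for the level sets of $P$.}
Fix $x\in(1,h]$. We claim that $P\ge x$ if and only if some $q\in\Gamma$ with $q\ge x$ satisfies
\begin{equation}\label{eq:wit}
W(q)-W(p)\ge q(x-p)/L\qquad\text{for all }p\in\Gamma\text{ with }p<x .
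\end{equation}
Necessity is immediate from \eqref{eq:P}. For sufficiency, take the smallest such $q$. Each $p\in\Gamma\cap[x,q)$ has $W(p)<W(q)$, since otherwise $p$ would be a smaller choice. So all terms of the inner minimum for $q$ are at least $x$.

The condition is unchanged if both $p$ and $q$ are restricted to $Q$. To see this, suppose $q\in\Gamma$, $q\ge x$, satisfies the inequality in \eqref{eq:wit} for all $p\in Q$ with $p<x$. Let $g\in Q$ maximize $W$. The right side of \eqref{eq:wit} lies in $(0,B]$, so $g\ge x$. Also, $W(p)<W(g)-2B$ for $p\notin Q$. If $W(q)\le W(g)-B$, then $g$ satisfies \eqref{eq:wit}. Otherwise $q\in Q$ and $q$ satisfies \eqref{eq:wit}. In either case an element of $Q$ works against all $p\in\Gamma$ with $p<x$, which proves both directions.

Solving \eqref{eq:wit} for $U$ gives $\{P\ge x\}=\{U\ge\tau(x)\}$, where
\begin{equation}\label{eq:tau}
\tau(x)=\min_{q\in Q,\;q\ge x}\ \max_{p\in Q,\;p<x}\ \frac{V(p)-V(q)+q(x-p)/L}{q-p}.
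\end{equation}
If the term $q(x-p)/L$ is deleted, the min--max equals $u(x):=-\bar V'(x-)$. This is because the consecutive vertices $p<x\le q$ of $\bar V$ form a saddle point. Hence
\begin{equation}\label{eq:tauu}
0\le\tau(x)-u(x)\le H/L .
\end{equation}

\medskip\noindent\emph{Step 2: the range of $P$.}
The point $p$ in \eqref{eq:sand} has $W(p)\ge\max W-B$. So $p\in Q$, and
\[
p\ge R_b(p)\ge a-A-B-H^{3/2}\varepsilon .
\]
Let $y_0<\dots<y_m=h$ be the elements of $Q$ that satisfy this lower bound. Then $P\ge y_0$ always, and $h-y_0\le H-a+C(\varepsilon+A)$. A maximizer $x^*$ of $V$ also lies in $[y_0,h]$, and $\bar V(x^*)\ge a$. Therefore
\begin{equation}\label{eq:split}
a-R_b(P)\le\{\bar V(x^*)-\bar V(P)\}+\{\bar V(P)-R_b(P)\}.
\end{equation}
Write $z(x)=\tau(x)/\sigma$.

\medskip\noindent\emph{Step 3: the cost of the tilt.}
By concavity,
\[
\bar V(x^*)-\bar V(P)=\int_{y_0}^h\big[u(x)^+\one\{P\ge x\}+u(x)^-\one\{P<x\}\big]dx .
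\]
Replace $u$ by $\tau$ using \eqref{eq:tauu}, and apply Step 1 and the symmetry of $U$. This gives
\begin{equation}\label{eq:tilt}
\E\{\bar V(x^*)-\bar V(P)\}\le(1+4\varepsilon)\,\sigma\int_{y_0}^h|z(x)|\Psi(|z(x)|)\,dx+C\varepsilon^4 .
\end{equation}

\medskip\noindent\emph{Step 4: the cost of the valleys.}
Suppose $y_{j-1}<P\le y_j$. Since $S_b(y_j)\le a/y_j$,
\[
R_b(P)\ge PS_b(y_j)\ge R_b(y_j)-a(y_j-P)/y_j,\qquad R_b(y_j)\ge\bar V(y_j)-2B-A .
\]
The function $\bar V$ is linear on $[y_{j-1},y_j]$, so $\bar V(P)-\bar V(y_j)=u(P)(y_j-P)$. Moreover $u(P)\le\tau(P)\le U\le C\varepsilon$. Hence
\begin{equation}\label{eq:valley}
\bar V(P)-R_b(P)\le2B+A+(a+C\varepsilon)\,\frac{y_j-P}{y_j}.
\end{equation}
If $P=y_0$, the left side is at most $2B+A$.

For $x\in(y_{j-1},y_j]$, every pair in \eqref{eq:tau} has $p\le y_{j-1}$ and $q\ge y_j$. So on this interval $\tau$ is increasing and Lipschitz with constant $y_j/\{L(y_j-y_{j-1})\}$. Since $\Pr(P<x)=\Pr(U<\tau(x))$, the law of $P$ has a density on $(y_{j-1},y_j)$, bounded by
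\[
\frac{(1+4\varepsilon)\,\psi(z(x))}{\sigma}\cdot\frac{y_j}{L(y_j-y_{j-1})}.
\]
On this interval $z$ varies by at most $H/(L\sigma)\le C\varepsilon^2$, and so does $\psi(z)$. The factor $(y_j-x)/(y_j-y_{j-1})$ has average $\frac12$. Consequently
\[
\E\Big[\frac{y_j-P}{y_j}\,\one\{y_{j-1}<P\le y_j\}\Big]\le\frac{1+4\varepsilon}{2L\sigma}\int_{y_{j-1}}^{y_j}\{\psi(z(x))+C\varepsilon^2\}\,dx .
\]
The choice of $\sigma$ gives $a/(2L\sigma)=(1+H\varepsilon)\sigma$. Summing over $j$ and using \eqref{eq:valley},
\begin{equation}\label{eq:val2}
\E\{\bar V(P)-R_b(P)\}\le(1+C\varepsilon)\,\sigma\int_{y_0}^h\psi(z(x))\,dx+C(\varepsilon^4+A).
\end{equation}

Finally, add \eqref{eq:tilt} and \eqref{eq:val2} and apply \eqref{eq:mills}. The expectation of \eqref{eq:split} is at most
\[
(1+C\varepsilon)\frac{\sigma(h-y_0)}{\sqrt{2\pi}}+C(\varepsilon^4+A)\le\frac{\sigma(H-a)}{\sqrt{2\pi}}+C(\varepsilon^3+A).
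\]
The first term on the right equals $\kappa(a)/\sqrt{n\Delta}$.
\end{proof}

\begin{lemma}\label{lem:iso}
In both versions, $G=P(b)-\min_ip_i$ satisfies $\E G\le CA$ for every $b$.
\end{lemma}

\begin{proof}
Put $w_j=(H-1)2^{1-j}$. Grid points that share their first $j-1$ digits are within $w_j$ of each other. Let $M_j=\max_{d_j(p)=1}W(p)-\max_{d_j(p)=0}W(p)$, and let $E_j$ be the event
\[
|M_j|\le12H^2/n+Hw_j/L .
\]
Given the rest of the seed, $M_j$ is a constant plus $\xi_j$. Thus $\Pr(E_j)\le C(\Delta+2^{-j})/(n\Delta A_j)$.

Let $b'$ differ from $b$ in at most three bids, and let $W'$ be its score. Then $\|W'-W\|_\infty\le6H^2/n$. Let $p'\le P(b')\le g'$ be given by \eqref{eq:sand} for $b'$, and let $g$ maximize $W$. Suppose that none of $E_1,\dots,E_l$ occurs. For $j\le l$, the analogue $M_j'$ of $M_j$ has the same sign as $M_j$, and $|M_j'|>Hw_j/L$. So $g'$ shares its first $l$ digits with $g$. The same is true of $p'$. Indeed, if $p'$ and $g'$ first differed at a digit $j\le l$, then \eqref{eq:sand} would give $|M_j'|\le W'(g')-W'(p')\le Hw_j/L$.

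It follows that if $E_j$ is the first event to occur, all the values $P(b')$ lie in an interval of length $w_j$. If no event occurs, they are all equal, and then $G=0$ in both versions.

In the basic version, therefore, $G\le\sum_j\min(\Delta,w_j)\one_{E_j}$. Since $\min(\Delta,w_j)(\Delta+2^{-j})\le C\Delta2^{-j}$, we get $\E G\le C\sum_j2^{-j}/(nA_j)=CA$. In the two-price version, the proof of Proposition~\ref{prop:ic} gives $G\le2\Delta$. Hence $\E G\le C\sum_j(\Delta+2^{-j})/(nA_j)=CA$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
All prices lie in $[P-G,P]$. So the auction revenue per bidder and $R_b(\bar p)$ are both at least $(P-G)S_b(P)\ge R_b(P)-G$. We have $A\le Cn^{-1/2}$ in the basic version, and $A\le C(n^{-1/2}+\sqrt{\Delta/n}\log n)$ in the two-price version. Lemmas~\ref{lem:main} and~\ref{lem:iso} now give the first claim.

For i.i.d.\ bids we use the Dvoretzky--Kiefer--Wolfowitz inequality $\Pr(\|S_b-S\|_\infty>x)\le2e^{-2nx^2}$ \citep{Massart}. It gives $\E\|R_b-\REV\|_\infty\le Cn^{-1/2}$ and $\E|a(b)-\OPT|\le Cn^{-1/2}$. Since $\kappa$ is Lipschitz on $[1,H]$, the second claim follows.
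\end{proof}

\section{Proofs of the Lower Bound and Its Consequences}

Call a randomized function of bids \emph{slow} if it satisfies \eqref{eq:slow} for every seed. Each price $\tilde p\in\{\bar p,p_1,\dots,p_n\}$ of a $\Delta$-uniform mechanism depends on $n'\in\{n-1,n\}$ bids, and
\begin{equation}\label{eq:near}
|\tilde p-Y|\le\Delta\quad\text{for a slow function $Y$ of the same $n'$ bids.}
\end{equation}
For $\bar p$, take $Y=\bar p$. For $p_i$, take $Y=\bar p(H,b_{-i})$ and note that a bidder who bids $H$ buys. It suffices to prove lower bounds for an arbitrary $\tilde p$ satisfying \eqref{eq:near}. Averaging over $i$ then covers the auction regret.

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Here constants may also depend on $f$ and on a fixed $\eta>0$. Since $\REV(H)=0$, we have $\beta<H$. Let $k_0$ and $k_1$ be Lipschitz probability densities with compact supports in $(\alpha,\beta)$ and $(\beta,H)$ respectively, and put $k=k_1-k_0$. For $|\theta|\le\varepsilon$ and large $n\Delta$, the densities $f_\theta$ are uniformly Lipschitz and bounded away from zero. Their revenue curves are $\REV(p)+\theta p\chi(p)$, where $\chi(p)=\int_p^Hk\in[0,1]$. Write $r_\theta$ for the regret function of $f_\theta$, so that $r=r_0$. Comparison with the prices $\alpha$ and $\beta$ gives
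\begin{equation}\label{eq:rth}
r_\theta(p)\ge r(p)+\theta^+\beta-\theta p\chi(p).
\end{equation}

Choose $\gamma>0$ so small that $k_0$ is supported in $(\alpha+\gamma,\beta-\gamma)$ and $k_1$ in $(\beta+\gamma,H)$. Require also that $I_\gamma:=\int_{\alpha+\gamma}^{\beta-\gamma}r$ satisfies $I/I_\gamma<1+\eta$, and that $\beta/(\beta-\gamma)<1+\eta$. Let $\Lambda$ be the distribution function with density $r/I_\gamma$ on $[\alpha+\gamma,\beta-\gamma]$, and put $D=\Lambda(Y+\Delta)-\Lambda(Y)\ge0$.

\medskip\noindent\emph{Step 1: a pointwise inequality.}
Once $\Delta$ and $\varepsilon$ are small enough, for all $|\theta|\le\varepsilon$,
\begin{equation}\label{eq:point}
\frac I\Delta D+\beta\big[\theta^+\{1-\Lambda(Y)\}+\theta^-\Lambda(Y)\big]\le(1+\eta)\,r_\theta(\tilde p).
\end{equation}
There are three cases.
\begin{itemize}
\item If $|\tilde p-\alpha|<\gamma/2$, then $\Lambda(Y)=D=\chi(\tilde p)=0$, and \eqref{eq:rth} gives $r_\theta(\tilde p)\ge\beta\theta^+$.
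\item If $|\tilde p-\beta|<\gamma/2$, then $\Lambda(Y)=\chi(\tilde p)=1$ and $D=0$. Now \eqref{eq:rth} and $r_\theta\ge0$ give $r_\theta(\tilde p)\ge(\beta-\gamma)\theta^-$.
\item Otherwise $r(\tilde p)$ exceeds a positive constant. As $r$ is Lipschitz, the left side of \eqref{eq:point} is at most $(I/I_\gamma)\{r(\tilde p)+C\Delta\}+H\varepsilon$, while $r_\theta(\tilde p)\ge r(\tilde p)-H\varepsilon$.
\end{itemize}

\medskip\noindent\emph{Step 2: the price responds slowly to $\theta$.}
The function $m(\theta)=\E_\theta\Lambda(Y)\in[0,1]$ is a polynomial. With independent $X_0\sim k_0$ and $X_1\sim k_1$,
\[
m'(\theta)=\sum_{i}\E_\theta\big[\Lambda(Y(X_1,b_{-i}))-\Lambda(Y(X_0,b_{-i}))\big].
\]
If $Y(X_0,b_{-i})\le\beta$, slowness gives $Y(X_1,b_{-i})\le Y(X_0,b_{-i})+\Delta$. Otherwise $\Lambda(Y(X_0,b_{-i}))=1$. In both cases the bracket is at most $D$ evaluated at $(X_0,b_{-i})$. Therefore
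\begin{equation}\label{eq:speed}
m'(\theta)\le\E_\theta\Big[D\sum_i\frac{k_0(b_i)}{f_\theta(b_i)}\Big]\le(1+\eta)\,n\,\E_\theta D+Cn\Delta e^{-n/C}.
\end{equation}
The last step uses $D\le C\Delta$ and Hoeffding's inequality, as the ratios are bounded and i.i.d.\ with mean one.

\medskip\noindent\emph{Step 3: integration over the prior.}
Put $s^2=I/(\beta n\Delta)$. We have $\theta^+(1-m)+\theta^-m=\theta^+-\theta m$. So \eqref{eq:point} and \eqref{eq:speed} give
\[
\beta\{s^2m'(\theta)-\theta m(\theta)+\theta^+\}\le(1+\eta)^2\,\E_\theta r_\theta(\tilde p)+Ce^{-n/C}.
\]
Multiply by the $N(0,s^2)$ density $\phi_s$ and integrate over $[-\varepsilon,\varepsilon]$. Because $(s^2m'-\theta m)\phi_s=s^2(m\phi_s)'$, the left side is at least
\[
\beta s^2\{\phi_s(0)-2\phi_s(\varepsilon)\}=\frac{\beta s}{\sqrt{2\pi}}\big(1-2e^{-\varepsilon^2/(2s^2)}\big).
\]
Now $\varepsilon/s\to\infty$ and $e^{-n/C}=o(s)$. Normalizing the truncated prior only increases the integrated regret. Since $\eta$ is arbitrary and $\beta s=\sqrt{\beta I/(n\Delta)}$, the theorem follows.
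\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds follow from Theorem~\ref{thm:up}, since $e=o((n\Delta)^{-1/2})$ under the stated conditions.

For the lower bound, fix $a\in(1,H)$ and a small $\zeta>0$, and put $\alpha=a+\zeta$ and $\beta=H-\zeta$. Choose a smooth survival function $S$ with $S'<0$, $S(1)=1$ and $S(H)=0$, such that
\[
S(p)\le a/p\ \text{ with equality exactly at }\alpha\text{ and }\beta,\qquad S(\alpha+\zeta)\le a/\beta+\zeta .
\]
To construct it, take $S(p)=a/p-(p-y)^2$ very near $y\in\{\alpha,\beta\}$. Then join these pieces by smooth decreasing arcs below the hyperbola $a/p$, dropping steeply just after $\alpha$. The density $-S'$ satisfies Assumption~\ref{as:f} and has $\OPT=a$. As $\zeta\to0$,
\[
I\ge\int_{\alpha+\zeta}^\beta\{a-p(a/\beta+\zeta)\}\,dp\longrightarrow\frac{a(H-a)^2}{2H}.
\]
Hence $\liminf_{\zeta\to0}\sqrt{\beta I/(2\pi)}\ge\kappa(a)$. Apply Theorem~\ref{thm:low} with $\zeta$ fixed, let $\zeta\to0$, and take the supremum over $a$.
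\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:online}]
For the upper bound, run the basic version in each round. For the lower bound, use the prior of Theorem~\ref{thm:low} with the densities just constructed. Earlier sales are independent of the current density and bids, so they can be treated as part of the seed. The bound then applies in every round.
\end{proof}

\section{Proof of Theorem~\ref{thm:smooth}}

In this section constants may depend on $c,\ell,H$.

\medskip\noindent\textbf{Upper bound.}
Put $\Delta'=\min(\Delta,n^{-2/3})$. Run the two-price version with cap $\Delta'$, but with $U=0$, $\xi=0$ and $L=n\Delta'$. The bound \eqref{eq:sand} and the proof of Proposition~\ref{prop:ic} remain valid, and all prices are within $2\Delta'$ of $P$. The density is bounded by a constant. The derivative $\REV'=S-pf$ is Lipschitz and vanishes at $p^*$, so $r(p)\le C(p-p^*)^2$.

Define
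\[
X(p)=(R_b-\REV)(p)-(R_b-\REV)(p^*),\qquad M=\sup_p\{X(p)-\tfrac c2(p-p^*)^2\}.
\]
We first show that $\E M\le Cn^{-2/3}$. Write
\[
X(p)=(p-p^*)(S_b-S)(p^*)+p\{(S_b-S)(p)-(S_b-S)(p^*)\}.
\]
The window $|p-p^*|\le w$ has probability $\mu\le Cw$. Let $K$ be the number of bids in it, and apply the Dvoretzky--Kiefer--Wolfowitz inequality to those bids, conditionally on $K$. The supremum over the window of the absolute value of the term in braces has second moment at most $C(\E K+\operatorname{Var}K)/n^2\le C\mu/n$. Hence $X_w:=\sup_{|p-p^*|\le w}|X(p)|$ satisfies $\E X_w^2\le Cw/n$.

Take $w_j=2^jn^{-1/3}$ and use $(x-y)^+\le x^2/(4y)$. Then
\[
\E M\le\E X_{w_0}+\sum_{j\ge1}\E\big(X_{w_j}-\tfrac c2w_{j-1}^2\big)^+\le Cn^{-2/3}+C\sum_{j\ge1}\frac1{nw_j}\le Cn^{-2/3}.
\]

Let $p\le P\le g$ be as in \eqref{eq:sand}. Rounding $p^*$ down to $\Gamma$ shows that $R_b(g)\ge R_b(p^*)-H/n$. Also, $R_b(p^*)-R_b(y)=r(y)-X(y)\ge\frac c2(y-p^*)^2-M$ for every $y$. Taking $y=g$ and $y=p$ gives
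\[
\tfrac c2(g-p^*)^2\le M+\frac Hn,\qquad\tfrac c2(p-p^*)^2\le M+\frac Hn+\frac HL\big(|g-p^*|+|p-p^*|\big).
\]
So $(P-p^*)^2\le C(M+1/n+L^{-2})$. The regret is therefore at most
\[
C\{n^{-2/3}+(n\Delta')^{-2}+\Delta'^2\}\le C\{n^{-2/3}+(n\Delta)^{-2}\}.
\]

\medskip\noindent\textbf{Lower bound.}
Let $\nu=(H+1)/\{2(H-1)^2\}$ and
\[
\REV_0(p)=1+(p-1)/2-\nu(p-1)^2 .
\]
Then $\REV_0(1)=1$ and $\REV_0(H)=0$. This is the revenue curve of the smooth density $f_0=(\REV_0-p\REV_0')/p^2\ge1/(2H^2)$. Its optimal price $p_0^*=1+1/(4\nu)$ is below $\bar v=(1+H)/2$. Fix a Lipschitz density $k_1$ on $[1,H]$ supported in $[\bar v,H]$, and put
\[
f_1(v)=f_0(v)+\eta\big\{w^2k_1(v)-(w-|v-p_0^*|)^+\big\}.
\]
Fix $\eta$ small in terms of $H$. For all small $w$, $f_1$ is a positive density, and $\REV_1''=-2f_1-pf_1'\in[-3\nu,-\nu]$ almost everywhere. Moreover $\REV_1'(p_0^*)=\eta w^2/2+\eta wp_0^*$. So the optimal price $p_1^*$ of $f_1$ satisfies
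\[
\rho:=p_1^*-p_0^*\ge\eta w/(3\nu),\qquad p_1^*<\bar v .
\]
Both densities lie in $\mathcal S(c,\ell)$ if $c\le\nu/2$ and $\ell$ is large.

Take $w=w_*\max\{n^{-1/3},1/(n\Delta)\}$ for a small constant $w_*$. Let $\tilde p$ and $Y$ be as in \eqref{eq:near}. We show that
\begin{equation}\label{eq:two}
\E_0|\tilde p-p_0^*|+\E_1|\tilde p-p_1^*|\ge\rho/4 .
\end{equation}
By Jensen's inequality, the regrets under $f_0$ and $f_1$ then sum to at least a constant times $w^2$, which proves the theorem.

Suppose $\Delta>n^{-2/3}$. The $\chi^2$ divergence of $f_1$ from $f_0$ is at most $Cw^3=Cw_*^3/n$. For small $w_*$, the two laws of the sample are within total variation $\frac12$. Since $|\tilde p-p_0^*|+|\tilde p-p_1^*|\ge\rho$, \eqref{eq:two} follows.

Suppose $\Delta\le n^{-2/3}$. A sample from $f_1$ can be obtained from a sample from $f_0$ by moving each bid into $[\bar v,H]$ with probability $\eta w^2$, where the moved bids come from the triangular part of $f_0$. By slowness, each move raises $\min(Y,\bar v)$ by at most $\Delta$. Both optimal prices are below $\bar v$, so
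\[
\rho\le n\eta w^2\Delta+2\Delta+\E_0|\tilde p-p_0^*|+\E_1|\tilde p-p_1^*| .
\]
The first term on the right equals $w_*\eta w$, which is at most $\rho/4$ if $w_*\le1/(12\nu)$. The second is at most $\rho/4$ for large $n$, because $\rho\ge\eta w_*n^{-1/3}/(3\nu)$. This proves \eqref{eq:two}.\qed

\end{document}
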